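\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}

\title{{\bf Limits on the Estimation of the Resampling Factor for Rounded 2D-AR Models under Upscaling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
This report examines how far the estimator of V\'azquez-Pad\'in, P\'erez-Gonz\'alez and Comesa\~na-Alfaro \cite{REPORT,TIFS} can be improved. From an $N\times N$ block, their method gives an interval for the upscaling factor $\xi$ whose length is at best of order $N^{-1}$. We treat quantization exactly: an integer-valued image is interpolated with a known kernel on a randomly shifted grid, and is then rounded. The best possible precision turns out to depend on the rational approximations of $\xi$.

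Section~\ref{sec:lower} gives lower bounds for all four kernels of \cite{REPORT}. For images of fixed bit depth, no estimator improves on $N^{-1}$ over a whole range of factors, and none improves on $N^{-3}$ locally. Section~\ref{sec:upper} shows that a set-membership estimator meets the lower bounds at every factor, up to constants. In particular, its error is of order $N^{-3}$ for almost every $\xi$, whereas an additive Gaussian model of quantization allows nothing better than $N^{-2}$. The upper bounds hold for the Linear and B-spline kernels with $\xi>1$ and for the Catmull-Rom kernel with $\xi>2$. They apply to rounded 2D-AR images that are either unclipped or clipped to sufficiently many gray levels.

\section{Resolution of the Resampling Factor of an Image}
\label{sec:lower}

The original image is modeled as an integer-valued random field $\mathbf X=(X_i)_{i\in\Z^2}$. The main example is the stationary causal 2D-AR field of \cite{REPORT}, with any mean, any $|\rho|<1$ and any $\sigma_S^2>0$, rounded to integers and possibly clipped to $\{0,\dots,B\}$. Given a kernel $h$ and an array $x$, put
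\[
F_x(y)\triangleq\sum_{i\in\Z^2}x_i\,h(y_1-i_1)\,h(y_2-i_2),\qquad y\in\R^2 .
\]
We work with the sampling step $\alpha\triangleq1/\xi$. On compact ranges, errors in $\alpha$ and in $\xi$ have the same order. The observed block $\mathbf Z=\mathbf Z(\alpha)$ is
\begin{equation}
Z_n=\big[F_{\mathbf X}(\alpha n+\varphi)\big],\qquad n\in\{0,\dots,N-1\}^2,
\label{eq:model}
\end{equation}
where $[t]\triangleq\lfloor t+\frac12\rfloor$. The shift $\varphi$ accounts for the unknown position of the block. Unless stated otherwise, it is uniform on $[0,1)^2$ and independent of $\mathbf X$. We write $|\cdot|$ for the maximum norm and $\|t\|$ for the distance from $t$ to $\Z$. The constant $C$ may change from line to line.

Throughout, $h$ is continuous, vanishes outside $[-a,a]$ for some integer $a$, and agrees on each interval $[i,i+1]$ with a function analytic in a neighborhood of that interval. This covers the Linear, Catmull-Rom, cubic B-spline and Lanczos kernels used in \cite{REPORT}.

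Most estimators of $\xi$ locate the periodic correlations described by Popescu and Farid \cite{PF} (see, e.g., \cite{PK}). The method in \cite{REPORT,TIFS} instead estimates the signal rank $\hat P$ of $N\times K$ submatrices, with $K\le N$. For a kernel of width $k_w$, the shortest interval returned by \cite[Algorithm~2]{REPORT} has length $2(K-1)/((\hat P-k_w)^2-1)$, which is about $2\xi^2/K$. The work closest to ours is on one-dimensional signals. V\'azquez-Pad\'in and Comesa\~na \cite{ML} built the rounding into a likelihood, and with P\'erez-Gonz\'alez \cite{SM} they proposed to discard the factors that cannot reproduce the observation. Our estimator uses this set-membership idea. Pasquini and B\"ohme \cite{PB} gave information-theoretic limits for a different task, the detection of downscaling.

In digital geometry, Havelock \cite{HAV} studied the positions of a known object that give the same quantized image, and Savari \cite{SAV} has studied round-off in image registration. The slope of a digital line is known to be poorly determined near simple fractions \cite{DS}. Our lower bounds are in the spirit of these works. We know of no earlier determination of the optimal rate for $\xi$. The main difficulty lies in the upper bound, because $\mathbf X$ is unknown and in general cannot be recovered from $\mathbf Z$.

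The rate is expressed through the following quantities, defined for $c>0$:
\begin{equation}
q_N(\alpha,c)\triangleq\min\Big(\big\{q\ge1:\ q\|q\alpha\|\le c/N\big\}\cup\{N\}\Big),
\qquad
r_N(\alpha,c)\triangleq\frac1{N\,q_N(\alpha,c)^2}.
\label{eq:rate}
\end{equation}
Note that $N^{-3}\le r_N\le N^{-1}$ and that $r_N$ is nondecreasing in $c$.

\begin{theorem}
\label{th:lower}
There is a constant $C=C(h)$ such that the following holds for all $N$, all $\alpha\in(0,1)$ and all $c\in(0,1]$.
\begin{itemize}
\item[(a)] Suppose that $\E|X_i|\le\mu$ for all $i$. With probability at least $1-C(1+\mu)c$, we have $\mathbf Z(\alpha')=\mathbf Z(\alpha)$ for every $\alpha'$ with $|\alpha'-\alpha|\le cN^{-3}$.
\item[(b)] Suppose that $\mathbf X$ takes values in $\{0,\dots,B\}$. With probability at least $1-C(1+B)^{4a^2+1}c$, we have $\mathbf Z(\alpha')=\mathbf Z(\alpha)$ for every $\alpha'$ with $|\alpha'-\alpha|\le c\,r_N(\alpha,c)$.
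\end{itemize}
\end{theorem}

Whenever $\mathbf Z(\alpha')=\mathbf Z(\alpha)$, any estimator errs by at least $|\alpha'-\alpha|/2$ for one of the two steps. For small $c$, such an error therefore has probability close to $\frac12$ or more under one of them. This remains true if the estimator is also given $\mathbf X$ and $\varphi$.

We prove part (a) in Section~\ref{sub:any} and part (b) in Section~\ref{sub:rat}. Section~\ref{sub:add} compares them with the additive noise model.

\subsection{Lower Bound for Arbitrary Factors}
\label{sub:any}

On a cell $i+[0,1]^2$, the function $F_x$ depends on only $4a^2$ entries of $x$.

\begin{lemma}
\label{lem:area}
Suppose that these entries are at most $b$ in modulus. Call a point $y$ of the cell $\delta$-unstable if the square $y+[-\delta,\delta]^2$ leaves the cell, or if $[F_x]$ is not constant on that square. Then the $\delta$-unstable points have area at most $C(1+b)\delta$.
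\end{lemma}

\begin{proof}
We may take the cell $[0,1]^2$ and assume that $1/\delta$ is an integer. The points whose square leaves the cell have area at most $4\delta$.

Consider $E=\{y\in[0,1]^2:F_x(y)\ge t\}$. As $x$ and $t$ vary, these sets form a family definable in the o-minimal structure $\R_{\rm an}$. Members of such a family have a bounded number of connected components \cite{DM}. Hence $E$, its complement in the cell, and their intersections with any line each have at most $C$ components.

Divide the cell into closed squares of side $\delta$, and call a square mixed if it meets both $E$ and its complement. A mixed square either has a side that meets both sets, or has a whole component of one of them in its interior. So there are at most $C/\delta$ mixed squares. If $y+[-\delta,\delta]^2$ lies in the cell and meets both sets, then by connectedness it meets a mixed square. Such points $y$ have area at most $C\delta$. It remains to sum over the at most $C(1+b)$ half-integers $t$ in the range of $F_x$.
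\end{proof}

To prove Theorem~\ref{th:lower}(a), observe that changing $\alpha$ by at most $cN^{-3}$ moves each sampling point by at most $\delta=cN^{-2}$. Given $\mathbf X$, the point $\alpha n+\varphi$ is uniform on a unit square, which is covered by four cells. By Lemma~\ref{lem:area}, averaged over $\mathbf X$, it is $\delta$-unstable with probability at most $C(1+\mu)\delta$. A union bound over the $N^2$ pixels completes the proof.

\subsection{Lower Bound for Nearly Rational Factors}
\label{sub:rat}

We turn to Theorem~\ref{th:lower}(b). Let $q=q_N(\alpha,c)$. If $q=N$, part (a) applies. Otherwise $|\alpha-p/q|\le c/(Nq^2)$ for some integer $p$. For every $\alpha'$ in the statement, including $\alpha$, the point $\alpha'n+\varphi$ is then within $\delta=2c/q^2$ of $pn/q+\varphi$.

Modulo $\Z^2$ there are at most $q^2$ points $pn/q+\varphi$, and each is uniformly distributed. A cell admits at most $(1+B)^{4a^2}$ different functions $F_x$. By Lemma~\ref{lem:area}, the probability that one of these points is $\delta$-unstable for one of these functions is at most
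\[
q^2\,(1+B)^{4a^2}\,C(1+B)\,\frac{2c}{q^2}.
\]
Outside this event, $\mathbf Z(\alpha')=\mathbf Z(p/q)$ for all the $\alpha'$ considered, whatever the original image. This proves part (b).

As an explicit example, take the Linear kernel, $B=255$, $\varphi=0$ and $q$ odd. At $\alpha=p/q$ the interpolated values lie in $q^{-2}\Z$, at distance at least $1/(2q^2)$ from the half-integers. The partial derivatives of $F_x$ are at most $255$ in modulus. So for every 8-bit image, all steps within $1/(1020\,q^2N)$ of $p/q$ give the same block.

\subsection{Lower Bound for Additive Noise}
\label{sub:add}

Suppose that the rounding in \eqref{eq:model} is replaced by independent $\mathcal N(0,\sigma_W^2)$ noise, and that the $X_i$ have bounded second moments. Let $|\alpha'-\alpha|\le1/N$. Since $h$ is Lipschitz, the Kullback-Leibler divergence between the two laws of $(\mathbf X,\varphi,\mathbf Z)$ is
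\[
\frac1{2\sigma_W^2}\sum_n\E\big(F_{\mathbf X}(\alpha n+\varphi)-F_{\mathbf X}(\alpha'n+\varphi)\big)^2\le CN^4(\alpha'-\alpha)^2 .
\]
In that model, steps at distance $o(N^{-2})$ cannot be told apart. We show next that true rounding is much more informative for almost every factor.

\section{Resampling Factor Estimation}
\label{sec:upper}

From now on, $h$ is the Linear, the B-spline or the Catmull-Rom kernel. These are piecewise polynomials of degree $d$ and class $C^{d-m}$, with $(a,d,m)$ equal to $(1,1,1)$, $(2,3,1)$ and $(2,3,2)$, respectively. Each kernel is even and has no zero in $(a-1,a)$. Its $2a$ shifts that are active on $[0,1]$ are linearly independent there, and
\begin{equation}
\sum_ih(u-i)=1,\qquad\sum_ii\,h(u-i)=u .
\label{eq:repro}
\end{equation}
We fix a compact interval $I\subset(0,1/m)$ of positive length as the range of $\alpha$. Thus $\xi>1$ for the first two kernels and $\xi>2$ for the third.

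A \emph{pattern} is an integer array on a finite subset of $\Z^2$. It \emph{occurs at} $i$ if $X_{i+\cdot}$ agrees with it. We call $\mathbf X$ \emph{$B$-rich} if it is stationary and, for every pattern with values in $\{0,\dots,B\}$,
\begin{itemize}
\item the pattern occurs at $0$ with positive probability, and
\item the covariance of its occurrences at $0$ and at $i$ tends to zero as $|i|\to\infty$.
\end{itemize}
The Gaussian 2D-AR field has nondegenerate finite-dimensional laws and correlations that tend to zero. Its rounded version is therefore $B$-rich for every $B$, and remains $B$-rich after clipping to $\{0,\dots,B\}$.

The estimator is given in Algorithm~\ref{alg:est}. It selects the largest factor that can explain the block, and uses neither $\varphi$ nor the law of $\mathbf X$.

\begin{algorithm}[ht]
\caption{Largest Feasible Factor}
\label{alg:est}
\begin{algorithmic}
\REQUIRE $\mathbf Z$, $h$, $I$
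\ENSURE $\hat\xi$
\STATE call $(\alpha',\varphi')\in I\times\R^2$ \emph{feasible} if some integer array $x'$ satisfies $Z_n=[F_{x'}(\alpha'n+\varphi')]$ for all $n$ in the block
\STATE $\hat\alpha\leftarrow\inf\{\alpha':(\alpha',\varphi')\text{ is feasible for some }\varphi'\}$
\STATE $\hat\xi\leftarrow1/\hat\alpha$
\end{algorithmic}
\end{algorithm}

Recall that the irrationality exponent of an irrational $\alpha$ is the supremum of the $\nu$ for which $|\alpha-p/q|<q^{-\nu}$ has infinitely many solutions. It is the same for $\alpha$ and $1/\alpha$. It equals $2$ for almost every number and, by Roth's theorem, for every algebraic irrational.

\begin{theorem}
\label{th:upper}
For $h$ and $I$ as above, there is $B_0=B_0(h,I)$ such that the following holds for every $B_0$-rich $\mathbf X$ and every $\epsilon>0$.
\begin{itemize}
\item[(a)] There is $C$ such that, for all $N$ and all $\alpha\in I$,
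\[
\Prob\big(|\hat\alpha-\alpha|>C\,r_N(\alpha,C)\big)\le\epsilon .
\]
\item[(b)] If $\alpha\in I$ has irrationality exponent $2$, there is $C$ such that, for all $N$ and every fixed, nonrandom $\varphi$,
\[
\Prob\big(|\hat\alpha-\alpha|>C\,N^{-7/3}\big)\le\epsilon .
\]
\end{itemize}
\end{theorem}

Part (a) and Theorem~\ref{th:lower}(b) differ only in the constants $C$ and $c$. Part (b) shows that the limit of Section~\ref{sub:add} is passed even without a random shift.

\begin{corollary}
Let $h$, $I$ and $\mathbf X$ be as in Theorem~\ref{th:upper}, with $\varphi$ uniform. Rates are meant in probability.
\begin{itemize}
\item[(a)] If $\mathbf X$ takes values in some $\{0,\dots,B\}$, the minimax rate over $I$ is exactly $N^{-1}$.
\item[(b)] If $\alpha\in I$ is irrational with exponent below $3$, the error of $\hat\alpha$ is $O(N^{-3})$. If also $\E|X_0|<\infty$, no estimator has error $o(N^{-3})$ uniformly over the steps within $N^{-3}$ of $\alpha$.
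\end{itemize}
\end{corollary}

\begin{proof}
We always have $r_N\le N^{-1}$, while $r_N(p/q,c)\ge1/(Nq^2)$ at a fixed rational $p/q$ in the interior of $I$. With the two theorems, this gives (a). In case (b) there are $c_1>0$ and $\nu\in(0,1)$ with $q\|q\alpha\|\ge c_1q^{-\nu}$ for all $q$. Hence $q_N(\alpha,C)=N$ for large $N$, and we apply Theorems~\ref{th:upper}(a) and~\ref{th:lower}(a).
\end{proof}

The true parameters are feasible, so $\hat\alpha\le\alpha$ and only the feasible pairs with $\alpha'\le\alpha$ matter. We control them with two kinds of patterns. An \emph{anchor} forces every feasible grid to be close to the true grid (Section~\ref{sub:coarse}). A \emph{gate} produces an output that no integer image can produce once the grid has crossed a certain curve (Section~\ref{sub:gate}). Section~\ref{sub:final} finds gates at which the true grid almost touches that curve.

Two simple facts are used repeatedly. First, by \eqref{eq:repro}, adding an integer to an image adds the same integer to its output. We may therefore allow negative entries while constructing patterns. Second, let $\mathbf X$ be $B$-rich, and fix a pattern with values in $\{0,\dots,B\}$, probability $p$ and covariances $\gamma(i)$. For any $M$ distinct sites, Chebyshev's inequality gives
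\begin{equation}
\Prob(\text{the pattern occurs at none of them})\le\frac1{p^2}\inf_{r\ge0}\Big(\frac{(2r+1)^2}M+\sup_{|i|>r}|\gamma(i)|\Big),
\label{eq:occur}
\end{equation}
which tends to zero as $M\to\infty$.

\subsection{Inversion and Identifiability without Rounding}

For a real sequence $c$, write $f_c(u)=\sum_ic_ih(u-i)$. No growth condition is placed on $c$.

\begin{lemma}
\label{lem:inv}
Let $\alpha\in I$ and $s\in\R$. Take a sufficiently long run of consecutive points $\alpha n+s$ whose two end points are not integers. Let $J$ be the set of $i$ such that $(i-a,i+a)$ meets the segment between the end points. Then the matrix $\big(h(\alpha n+s-i)\big)_{n,\,i\in J}$ has full column rank. Moreover, there are $C$ and $w_0$, depending only on $h$ and $I$, such that for all $\alpha\in I$, $s$, $c$ and $i$,
\begin{equation}
|c_i|\le C\max\big\{|f_c(\alpha n+s)|:\ |\alpha n+s-i|\le w_0\big\}.
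\label{eq:stable}
\end{equation}
\end{lemma}

\begin{proof}
We use the standard bound on the zeros of splines \cite[Sect.~4.7]{SCH}. It says that a $C^{d-m}$ piecewise polynomial of degree $d$ on $\ell$ consecutive intervals, not identically zero on any of them, has at most $d+m(\ell-1)$ zeros there.

Suppose that $f_c$ vanishes on the run, and that the run meets $\ell$ of the intervals $[j,j+1]$. The run has at least $(\ell-2)/\alpha$ points, and $1/\alpha>m$. If it is long, $f_c$ must vanish identically on one of these intervals, and the $2a$ coefficients active there are zero. Each of the $\ell$ intervals has a point of the run in its interior. Passing to an adjacent interval activates just one new coefficient, whose shift of $h$ has no zero inside that interval. By induction, $c_i=0$ for all $i\in J$.

For \eqref{eq:stable} we may assume that $i=0$ and $s\in[0,1]$. Two consecutive points cannot both be integers, so there is a run as above with $0\in J$. For nearby $(\alpha,s)$, the set $J$ is unchanged and the smallest singular value stays bounded below. We conclude by compactness of $I\times[0,1]$.
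\end{proof}

Applying \eqref{eq:stable} in each variable gives the same bound for $F_x$.

Now put $b_i(n)=h(\alpha n+s-i)$, and let $n_i^-$ and $n_i^+$ be the first and last $n$ with $|\alpha n+s-i|<a$. Since $\alpha<1$, both are strictly increasing in $i$, and $b_i(n_i^\pm)\ne0$. Together with \eqref{eq:stable}, this gives the following property.
\begin{itemize}
\item[(S)] If $\sum_jc_jb_j$ is nonzero and has finite support, then so has $c$. If $j^-$ and $j^+$ are the first and last indices with $c_j\ne0$, then the first and last nonzero entries of the sum are at $n^-_{j^-}$ and $n^+_{j^+}$.
\end{itemize}

\begin{lemma}
\label{lem:ident}
Let $\alpha'\le\alpha$ belong to $I$, and put $b_j'(n)=h(\alpha'n+s'-j)$. If every $b_i$ with $i\ge1$ is of the form $\sum_jc_jb_j'$, then $\alpha'=\alpha$ and $s'-s\in\Z$.
\end{lemma}

\begin{proof}
Primes refer to $(\alpha',s')$. By (S), the expansion of $b_i$ has extreme indices $j^-(i)\le j^+(i)$, with $n_i^\pm=n'^{\pm}_{j^\pm(i)}$. Hence $j^\pm(i)$ is strictly increasing and equals $i\alpha'/\alpha+O(1)$. This forces $\alpha'=\alpha$. Then $j^\pm(i)-i$ is nondecreasing and bounded, so it equals a constant $k^\pm$ for large $i$.

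The number of sampling points in $(i-a,i+a)$ is $n_i^+-n_i^-+1$. A point lies in $2a$ such intervals, or in $2a-1$ if it is an integer, and at most every other point is an integer. So the long-run averages of $n_i^+-n_i^-+1$ lie in $[(2a-\frac12)/\alpha,\,2a/\alpha]$, up to $o(1)$. The same holds with primes. For large $i$,
\[
n_i^+-n_i^-=\big(n'^+_{i+k^+}-n'^+_{i+k^-}\big)+\big(n'^+_{i+k^-}-n'^-_{i+k^-}\big),
\]
and the first bracket has average $(k^+-k^-)/\alpha$. Thus $0\le k^+-k^-\le\frac12$, and both integers have the same value $k$.

It follows that $b_i=\lambda_ib'_{i+k}$ for large $i$. By the first identity in \eqref{eq:repro}, $\sum_i(\lambda_i-1)b'_{i+k}(n)=0$ for large $n$. Then \eqref{eq:stable} gives $\lambda_i=1$ for large $i$. The second identity now gives $\alpha n+s=\alpha n+s'-k$ for large $n$.
\end{proof}

\subsection{Coarse Alignment of the Feasible Grids}
\label{sub:coarse}

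\begin{lemma}[anchor]
\label{lem:anchor}
For every $\eta>0$ there are an integer $w$ and a pattern with the following property. Let $x$ extend the pattern, let $\alpha'\le\alpha$ belong to $I$, and let $y\in[0,1]^2$. If some $y'\in\R^2$ and some real array $x'$ satisfy
\[
|F_x(\alpha n+y)-F_{x'}(\alpha'n+y')|\le1\qquad\text{for all }|n|\le w,
\]
then $\alpha-\alpha'$, $\|y_1'-y_1\|$ and $\|y_2'-y_2\|$ are all at most $\eta$.
\end{lemma}

\begin{proof}
Let $x^*$ be the indicator of $\{(i,2ai):i\ge1\}\cup\{(-2ai,-i):i\ge1\}$. As the pattern, try $wx^*$ restricted to the sites of norm at most $w+a+1$.

Suppose that there is a counterexample for every $w$. After translating $x'$, we may assume $y'\in[0,1]^2$. By \eqref{eq:stable}, each entry of $x'/w$ stays bounded as $w\to\infty$. Pass to a subsequence along which the parameters and all these entries converge. With the same letters for the limits, we get $\alpha'\le\alpha$ and
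\[
F_{x^*}(\alpha n+y)=F_{x'}(\alpha'n+y')\qquad\text{for all }n\in\Z^2,
\]
while one of the three quantities in the statement is at least $\eta$.

For $i\ge1$, choose $n_2$ with $\alpha n_2+y_2\in(2ai-a,2ai-a+1)$. Only the site $(i,2ai)$ contributes to the left side, which is a nonzero multiple of $h(\alpha n_1+y_1-i)$. Lemma~\ref{lem:ident} gives $\alpha'=\alpha$ and $y_1'-y_1\in\Z$. Since $h$ is even, the sites $(-2ai,-i)$ give $y_2'-y_2\in\Z$ in the same way. This is a contradiction.
\end{proof}

For a feasible pair, denote the displacement between the two grids by
\[
u(n)\triangleq(\alpha'-\alpha)n+\varphi'-\varphi .
\]
Its $j$-th component $u_j$ depends only on $n_j$. Adding an integer vector to $\varphi'$ preserves feasibility.

\begin{lemma}
\label{lem:coarse}
Let $\eta\le\frac1{10}$, and let $\mathbf X$ be $B$-rich, where the anchor for $\eta$ takes values in $\{0,\dots,B\}$. The following holds with probability tending to one as $N\to\infty$, uniformly in $\alpha\in I$ and in fixed $\varphi$. Every feasible pair with $\alpha'\le\alpha$ satisfies $\alpha-\alpha'\le\eta$ and, after an integer vector is added to $\varphi'$, also $|u(n)|\le3\eta$ on the whole block.
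\end{lemma}

\begin{proof}
Call $n$ good if it is at distance at least $w$ from the border and the anchor occurs at $\lfloor\alpha n+\varphi\rfloor$. The pixels of a row correspond to a number of distinct sites proportional to $N$. By \eqref{eq:occur} and Markov's inequality, with probability tending to one, more than half of the rows and more than half of the columns contain a good pixel. On this event, Lemma~\ref{lem:anchor} gives $\delta\triangleq\alpha-\alpha'\le\eta$, and $\|u_j\|\le\eta$ for more than half of the values of $n_j$, for $j=1,2$.

If $\delta=0$ we are done. Otherwise, the values of $n_j$ with $\|u_j\|\le\eta$ form runs, one for each integer approached by $u_j$. Each run has at most $3\eta/\delta\le0.3/\delta$ terms. Successive runs are separated by at least $(1-3\eta)/\delta\ge0.7/\delta$ terms. Two or more runs cannot cover more than half of the values, so there is a single run.

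Shift $\varphi_j'$ so that $|u_j|\le\eta$ on this run. If the run has $M>N/2$ terms, then $(M-1)\delta\le2\eta$. Every other value of $n_j$ is within $M-1$ steps of the run, so $|u_j|\le3\eta$ there.
\end{proof}

\subsection{Patterns with a Curved Feasibility Boundary}
\label{sub:gate}

Let $z$ be a pattern on $\Lambda\subset\Z^2$. We say that $x$ \emph{produces $z$ at $(\alpha,y)$} if $[F_x(\alpha k+y)]=z_k$ for all $k\in\Lambda$.

\begin{lemma}[gate]
\label{lem:gate}
For every $\alpha_0\in I$ there are patterns $x^\circ$ and $z$, a point $y^\circ$, a radius $\eta_0\in(0,\frac14]$ and a function
\[
D(y)=\pm\big(y_2-g(y_1)\big),\qquad D(y^\circ)=0,
\]
with the following properties. The function $g$ is analytic and $g'g''\ne0$ on $|y_1-y_1^\circ|\le\eta_0$. Whenever $|\alpha-\alpha_0|\le\eta_0$ and $|y-y^\circ|\le\eta_0$,
\begin{itemize}
\item[(i)] if $D(y)<0$, every array extending $x^\circ$ produces $z$ at $(\alpha,y)$;
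\item[(ii)] if $D(y)>0$, no integer array produces $z$ at $(\alpha,y)$.
\end{itemize}
The signs of $\partial_1D$ and $\partial_2D$ can be prescribed arbitrarily.
\end{lemma}

\begin{proof}
\emph{Step 1: the signal subspace moves with the shift.}
Choose $s$ such that no $\alpha_0n+s$ is an integer. Put $b_i(n)=h(\alpha_0n+s-i)$ and $\dot b_i(n)=h'(\alpha_0n+s-i)$. We claim that some $\dot b_i$ is not of the form $\sum_jc_jb_j$. Otherwise (S) gives $\dot b_i=\lambda_ib_i$ for all $i$, because $\dot b_i$ vanishes outside $[n_i^-,n_i^+]$. Differentiating \eqref{eq:repro} then gives $\sum_i\lambda_ib_i=0$ and $\sum_ii\lambda_ib_i=1$. By \eqref{eq:stable}, the first identity forces $\lambda=0$, which contradicts the second.

By \eqref{eq:stable} and a diagonal argument, this $\dot b_i$ has no such representation even on $\{-w,\dots,w\}$, once $w$ is large. Fix such a $w$, large enough for Lemma~\ref{lem:inv}, and let $J$ be the corresponding index set. Put $\Lambda=\{-w,\dots,w\}^2$ and $y^0=(s,s)$. For $(\alpha,y)$ near $(\alpha_0,y^0)$, define
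\[
A(\alpha,y):\R^{J\times J}\to\R^\Lambda,\qquad x\mapsto\big(F_x(\alpha k+y)\big)_{k\in\Lambda}.
\]
This map is analytic in $(\alpha,y)$. It is a tensor product of two injective maps, so it has a locally bounded left inverse. Write $A_0=A(\alpha_0,y^0)$.

By the claim, $\partial_{y_1}A(\alpha_0,y^0)x^*\notin\operatorname{range}A_0$ for all $x^*$ outside a proper subspace. For such $x^*$,
\begin{equation}
A_0x^*\notin\operatorname{range}A_t\quad\text{for all small }t\ne0,\qquad A_t\triangleq A\big(\alpha_0,y^0+(t,0)\big).
\label{eq:moves}
\end{equation}
Indeed, if $A_0x^*=A_tx_t$ along a sequence $t\to0$, then $x_t\to x^*$ and $(A_t-A_0)x_t/t\in\operatorname{range}A_0$. Passing to the limit gives a contradiction.

\emph{Step 2: a generic image.}
We also require three properties of $F=F_{x^*}$ at the points $y^0+\alpha_0k$, $k\in\Lambda$. In them, subscripts denote partial derivatives.
\begin{itemize}
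\item[(G1)] $F_1F_2\ne0$.
\item[(G2)] $F_{11}F_2^2-2F_{12}F_1F_2+F_{22}F_1^2\ne0$, that is, the level curve has nonzero curvature.
\item[(G3)] The gradients at two different points are not parallel.
\end{itemize}
Each property says that certain polynomials in $x^*$ do not vanish. None of these polynomials is identically zero. Indeed, by \eqref{eq:repro} we can take $F(y)=(y_1-c_1)(y_2-c_2)$, which has all three properties for generic $(c_1,c_2)$. So we can fix $x^*$ satisfying (G1)--(G3) and \eqref{eq:moves}.

By continuity, there are $\epsilon_1>0$ and an open square $V$ centered at $y^0$ such that (G1)--(G3) persist when $y^0$ is replaced by any $y\in\overline V$ and $x^*$ by any array within $\epsilon_1$ of it. In (G3), we may use different arrays at the two points. The three properties are also invariant under scaling of the arrays.

\emph{Step 3: an output that is feasible only for some shifts.}
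For large $M$, let $x^M$ be $Mx^*$ rounded entrywise. By (G1), there is $y^M$ within $1/M$ of $y^0$ such that no entry of $A(\alpha_0,y^M)x^M$ is a half-integer. Let $z$ be the rounding of this vector. Then $z/M\to A_0x^*$ as $M\to\infty$.

Let $\mathcal X$ be the set of $x\in\Z^{J\times J}$ that produce $z$ at some $(\alpha,y)$ with $y\in V$ and $|\alpha-\alpha_0|\le\operatorname{diam}V$. The bounded left inverse gives
\[
|x/M-x^*|\le C\operatorname{diam}V+o(1)\qquad(x\in\mathcal X).
\]
First shrink $V$ so that $C\operatorname{diam}V\le\epsilon_1/2$. Then fix $t$ as in \eqref{eq:moves} with $y^0+(t,0)\in V$. Finally, take $M$ so large that the last bound is at most $\epsilon_1$, that $y^M\in V$, and that $z$ is at distance more than $1$ from $\operatorname{range}A_t$. The set $\mathcal X$ is then finite, and its members satisfy (G1)--(G3) on $\overline V$.

Let $\mathcal F$ be the set of $y\in V$ such that some integer array produces $z$ at $(\alpha_0,y)$. It contains a neighborhood of $y^M$ and misses a neighborhood of $y^0+(t,0)$.

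\emph{Step 4: a boundary arc that belongs to a single pixel.}
Which members of $\mathcal X$ produce $z$ at $(\alpha,y)$ is decided by the signs of the finitely many functions
\begin{equation}
F_x(\alpha k+y)-z_k\pm\tfrac12,\qquad x\in\mathcal X,\ k\in\Lambda .
\label{eq:signs}
\end{equation}
Set $\alpha=\alpha_0$, and consider those zero sets in $\overline V$ that meet $V$. By (G1) and (G2), each is the graph, over an interval, of an analytic function with nonzero first and second derivatives. By analyticity, two such arcs either coincide or meet in a finite set. By (G3), coinciding arcs have the same $k$.

Remove from $V$ the finitely many points where distinct arcs meet. The remaining set $V'$ is connected. The indicator of $\mathcal F$ is locally constant off the arcs, and takes both values there. If it agreed on the two sides of the arc at every arc point of $V'$, it would extend to a locally constant function on $V'$, which is impossible. So some $y^\circ\in V'$ lies on a single arc $\Gamma$ and has $\mathcal F$ on one side and the complement of $\mathcal F$ on the other.

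The functions \eqref{eq:signs} that do not vanish at $(\alpha_0,y^\circ)$ keep their signs near that point. Those that vanish share the same $k$. Their signs depend only on the side of the fixed arc $\Gamma+\alpha_0k$ on which $y+\alpha k$ lies. Replace $\Lambda$ by $\Lambda-k$ and use $y+\alpha k$ as the new variable $y$. Then, on one side of the arc, a fixed $x^\circ\in\mathcal X$ produces $z$, and on the other side no integer array does. This proves (i) and (ii).

Since $h$ is even, reflecting the whole configuration in the $j$-th coordinate gives another gate, in which only the sign of $\partial_jD$ is reversed.
\end{proof}

\subsection{Estimator Performance for Different Resampling Factors}
\label{sub:final}

We now prove Theorem~\ref{th:upper}. For each $\alpha_0\in I$, take four gates, one for each pair of signs, with a common radius $\eta_0$. Finitely many of the intervals $|\alpha-\alpha_0|<\eta_0/2$ cover $I$. Choose $\eta\le\frac1{10}$ such that $6\eta$ is at most each of their $\eta_0$, and take the anchor for this $\eta$. After adding integer constants, the anchor and the finitely many patterns $x^\circ$ take values in some $\{0,\dots,B_0\}$. This defines $B_0$, which depends only on $h$ and $I$.

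Given $\alpha$, we use the four gates of an interval that contains it. Fix $\eta_1,\tau_0\in(0,1)$ so small that, for every gate and every $\tau\le\tau_0$, the strip
\[
\Sigma_\tau\triangleq\{y:\ |y_1-y_1^\circ|<\eta_1,\ -\tau<D(y)<0\}
\]
lies within $\eta_0/2$ of $y^\circ$. By a \emph{box} we mean one of the four products of two intervals, each equal to $[0.1N,0.4N]$ or $[0.6N,0.9N]$. A pixel $n$ is a \emph{hit} if $\alpha n+\varphi\in\Sigma_\tau+i$ for some $i\in\Z^2$. The hit is \emph{active} if $x^\circ$ occurs at $i$. Since $r_N\ge N^{-3}$, small values of $N$ are absorbed by the constant $C$, and we assume that $N$ is large.

\begin{lemma}
\label{lem:fine}
Let $\tau\le\tau_0$. Suppose that the conclusion of Lemma~\ref{lem:coarse} holds, and that each of the four gates has an active hit in each of the four boxes. Then $\alpha-\hat\alpha\le10\tau/N$.
\end{lemma}

\begin{proof}
Take a feasible pair with $\delta=\alpha-\alpha'>0$, normalized as in Lemma~\ref{lem:coarse}. Each $u_j$ is affine with slope $-\delta$. So on one of the two intervals it has constant sign and satisfies $|u_j|\ge N\delta/10$. This selects a box. Take the gate for which $\partial_jD$ has the sign of $u_j$ for $j=1,2$, and an active hit $n$ of this gate in that box.

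Write $\alpha n+\varphi=y+i$ with $y\in\Sigma_\tau$. By Lemma~\ref{lem:gate}(i), the block shows the pattern $z$ on $n+\Lambda$. By feasibility, some integer array produces $z$ at $(\alpha',y+u(n))$. This point is within $\eta_0$ of $(\alpha_0,y^\circ)$. Lemma~\ref{lem:gate}(ii) and the choice of signs then give
\[
0\ge D\big(y+u(n)\big)\ge D(y)+|u_2(n)|\ge-\tau+N\delta/10 .\qedhere
\]
\end{proof}

It remains to count hits. The next lemma is proved in Appendix~\ref{app}. Its constants $c_2>0$ and $C$ depend only on the finitely many gates and their strips.

\begin{lemma}
\label{lem:hits}
Fix a gate and a box, and let $N$ be large.
\begin{itemize}
\item[(a)] Let $T>1$, and suppose that $\tau=T/q_N(\alpha,T)^2$ is at most $\tau_0$. For uniform $\varphi$, there are at least $c_2T$ hits with probability at least $1-CT^{-1/3}$.
\item[(b)] Let $\alpha$ have irrationality exponent $2$, and let $\tau=TN^{-4/3}$ with $T$ a sufficiently large constant. For $N\ge N_0(\alpha,T)$ and every $\varphi$, there are at least $c_2N^{2/3}$ hits.
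\end{itemize}
\end{lemma}

The hits depend on $\varphi$ but not on $\mathbf X$, and only a bounded number of them share the same site $i$. By \eqref{eq:occur}, the conditional probability that none is active tends to zero as their number grows.

For Theorem~\ref{th:upper}(a), choose $T$ large in terms of $\epsilon$ and the law of $\mathbf X$, and put $\tau=T/q_N(\alpha,T)^2$. If $\tau\le\tau_0$, the assumptions of Lemma~\ref{lem:fine} hold with probability at least $1-\epsilon$, and then $\alpha-\hat\alpha\le10T\,r_N(\alpha,T)$. If $\tau>\tau_0$, Lemma~\ref{lem:coarse} alone gives, with probability at least $1-\epsilon$,
\[
\alpha-\hat\alpha\le\frac{6\eta}{N-1}\le\frac1N\le\frac T{\tau_0}\,r_N(\alpha,T).
\]
Since $r_N$ is nondecreasing in its second argument, part (a) follows. Part (b) follows in the same way from Lemmas~\ref{lem:fine} and~\ref{lem:hits}(b). This completes the proof of Theorem~\ref{th:upper}.

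The upper bound has some limitations. The number $B_0$ comes from compactness and has not been computed. So Theorem~\ref{th:upper} covers every unclipped rounded 2D-AR model, but we do not claim it for clipping at exactly 8 bits. For the Lanczos kernel, and for the Catmull-Rom kernel with $\xi\le2$, only the lower bounds are proved. Finally, Algorithm~\ref{alg:est} relies on \eqref{eq:model} holding exactly, and we give no efficient implementation. Theorem~\ref{th:lower}, in contrast, survives any later processing of the block.

\appendix
\section{Appendix: Calculation of the Number of Hits}
\label{app}

We prove Lemma~\ref{lem:hits} by the classical Fourier method for lattice points near a curve. Averaging over the shift goes back to Kendall \cite{KEN}, and the pointwise estimate follows van der Corput's approach. Write $e(t)=e^{2\pi\mathrm it}$.

\paragraph{A smooth count.}
Take smooth nonzero functions $\chi$ and $\psi$ with values in $[0,1]$, supported in $|y_1-y_1^\circ|<\eta_1$ and in $(0,1)$, respectively. Let $f$ be the $\Z^2$-periodization of $\chi(y_1)\psi(-D(y)/\tau)$. Then $0\le f\le1$, $f$ vanishes outside $\Sigma_\tau+\Z^2$, and
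\[
|\hat f(k)|=\tau\,|\hat\psi(\tau k_2)|\,\Big|\int\chi(s)\,e\big(-k_1s-k_2g(s)\big)\,ds\Big| .
\]
In particular, $\hat f(0)=c_0\tau$ with $c_0>0$.

Let $k\ne0$, and let $C_1$ be a large constant. If $|k_1|\le C_1|k_2|$, the integral is $O(|k|^{-1/2})$ by van der Corput's lemma \cite[Ch.~VIII]{STE}, since $g''\ne0$. Otherwise, the phase has derivative of order $|k|$, and integration by parts gives $O(|k|^{-3})$. As $\hat\psi$ decays rapidly and $\tau\le1$, in both cases
\begin{equation}
|\hat f(k)|/\hat f(0)\le C\,|k|^{-1/2}(1+\tau|k|)^{-2}.
\label{eq:decay}
\end{equation}

Put $L=\lfloor N/7\rfloor\ge N/8$, and choose $n^\circ$ such that $n^\circ+\{0,\dots,2L-2\}^2$ lies in the box. Define
\[
S(\varphi)\triangleq L^{-4}\sum_{v,v'\in\{0,\dots,L-1\}^2}f\big(\alpha(n^\circ+v+v')+\varphi\big).
\]
Each pixel has weight at most $L^{-2}$, so there are at least $L^2S(\varphi)$ hits. The function $S$ has mean $\hat f(0)$. Its $k$-th Fourier coefficient has modulus $|\hat f(k)|\,\omega(k_1)\omega(k_2)$, where
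\[
\omega(j)\triangleq\Big|\frac1L\sum_{l=0}^{L-1}e(jl\alpha)\Big|^2\le\min\Big\{1,\frac1{(2L\|j\alpha\|)^2}\Big\}.
\]

\paragraph{The arithmetic input.}
We use two standard facts on continued fractions \cite{KHI}. If $Q$ is the denominator of a convergent of $\alpha$, then $\|j\alpha\|\ge1/(2Q)$ for $0<|j|<Q$. If $Q'$ is the next denominator, then $\|Q\alpha\|\le1/Q'$.

By the first fact, any $Q$ consecutive multiples of $\alpha$ are $1/(2Q)$-separated modulo one. So the sum of $\omega$ over $Q$ consecutive integers is at most $C(1+Q/L)$. Let $q\le L<q'$ be consecutive denominators, with $q'=\infty$ if the expansion ends at $q$. Using $Q=q$ and, when it is finite, $Q=q'$, we obtain
\begin{equation}
\Omega(R)\triangleq\sum_{|j|\le R}\omega(j)\le C\Big(1+\frac RL+\min\Big\{\frac Rq,\frac{q'}L\Big\}\Big).
\label{eq:Omega}
\end{equation}
Below, sums over $R$ run over $R=2R_0,4R_0,8R_0,\dots$, where $R_0\ge1$ is a cutoff.

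\paragraph{Random shift.}
Write $q_*=q_N(\alpha,T)$ and take $R_0=T^{1/3}$. Since $\tau\le1$, we have $q_*\ge T^{1/2}>R_0$. By \eqref{eq:rate}, $j\|j\alpha\|>T/N$ for $1\le j\le R_0$, and hence $\omega(j)\le16R_0^2/T^2$. Parseval's identity, $\omega\le1$, \eqref{eq:decay} and \eqref{eq:Omega} give
\begin{align*}
\frac{\operatorname{Var}S}{\hat f(0)^2}
&\le C\,\frac{R_0^4}{T^2}+C\sum_R\frac{\Omega(R)^2}{R\,(1+\tau R)^4}\\
&\le C\Big(\frac{R_0^4}{T^2}+\frac1{R_0}+\frac1{\tau L^2}+\min\Big\{\frac1{\tau q^2},\frac{q'}{qL}\Big\}\Big).
\end{align*}
Since $q_*\le N$, we have $\tau L^2\ge T/64$. If $q\ge q_*$, then $\tau q^2\ge T$. If $q<q_*$, then $q\|q\alpha\|>T/N$. In that case $q'$ is finite and $q'\le1/\|q\alpha\|<qN/T$, so $q'/(qL)\le8/T$.

In both cases the ratio is at most $CT^{-1/3}$. By Chebyshev's inequality, $S\ge c_0\tau/2$ with probability at least $1-CT^{-1/3}$. There are then at least $c_0T/128$ hits, which proves part (a).

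\paragraph{Fixed shift.}
Now $\alpha$ is irrational, so for fixed $R_0$ the values $\omega(j)$ with $0<|j|\le R_0$ tend to zero as $N\to\infty$. Summing the Fourier series absolutely gives, uniformly in $\varphi$,
\begin{align*}
\Big|\frac{S(\varphi)}{\hat f(0)}-1\Big|
&\le o(1)+C\sum_R\frac{\Omega(R)^2}{R^{1/2}(1+\tau R)^2}\\
&\le o(1)+C\Big(R_0^{-1/2}+\frac1{\tau^{3/2}L^2}+\frac{(q'/L)^{3/2}}{q^{1/2}}\Big).
\end{align*}
Since the exponent of $\alpha$ is $2$, we have $q'\le q^{1.1}$ for large $N$. Then $q'/L\le q^{0.1}$, and the last term tends to zero. The middle term is at most $64T^{-3/2}$. With $R_0$ and $T$ large, the whole bound is below $\frac12$ for large $N$. Hence there are at least $c_0\tau L^2/2\ge c_0N^{2/3}/128$ hits, which proves part (b).

\end{document}
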